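# Why Mutual Information-based Losses Explode, and How Far Regularization Reaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of mutual information (MI) are trained by stochastic gradients, but their theory mostly concerns a fixed or exactly optimized critic. Choi and Lee (2022) saw the Nguyen–Wainwright–Jordan (NWJ) estimator explode during training, suppressed this with a regularizer, and left the analysis of the explosion open. We give that analysis for constant-step SGD. For critics that are linear in positive, continuously distributed features, NWJ training diverges almost surely for every step size, batch size and initialization, although the objective is concave and the features are bounded. For tabular critics we find the exact stability threshold. We then determine what regularization can achieve. With step size $\eta$ and $n$ negative samples per batch, an explicit regularized loss estimates MI up to $\log(n/\eta)$, to leading order, when the pointwise MI is concentrated. Beyond this level the outputs blow up under every monotone penalty. The same ceiling constrains NWJ on any network whose last layer stays bounded.

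## 1 Introduction

Variational bounds turn MI estimation into the training of a critic. The NWJ bound (Nguyen et al., 2010) looks especially well suited to this. It is tight and concave in the critic, and its minibatch gradients are unbiased at every batch size. Unlike InfoNCE, it has no built-in cap at the logarithm of the batch size (Poole et al., 2019).

In practice NWJ is fragile. Choi and Lee (2022) showed that it explodes on a one-hot dataset when the batch is reduced, and that it fails entirely on their contrastive benchmark. They stabilized training by penalizing the squared log-partition function, and suggested that normalized estimators can escape the batch size limit by pooling batches. They also noted that their mathematics does not cover the explosion. This leaves three questions. When does training explode? Does regularization provably stop it? How much MI can then be estimated from small batches?

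We answer these questions for constant-step SGD. On continuous data with positive features, NWJ has no stable step size at all, even for independent variables (Theorem 2). For tabular critics a stable phase exists, and we locate its boundary exactly (Theorem 1). The regularizer of Choi and Lee keeps the loss bounded on average for any network with bounded hidden features (Theorem 4).

The reach of these losses is governed by $\log(n/\eta)$. NWJ cannot sustain a larger estimate on any network unless the weights diverge (Theorem 3). A new regularizer attains this level, and no monotone penalty passes it (Theorems 5 and 6, Corollary 7). Informally, SGD pools about $1/\eta$ batches. The new regularizer can also reduce the required number of samples exponentially (Theorem 8).

## 2 Background & Related works

**Dual representations.** Let $P\ll Q$ be distributions on $\Omega$, with $r=dP/dQ$ and $I=\mathbb E_P\log r$. For $P=P_{XY}$ and $Q=P_X\otimes P_Y$, this $I$ is the MI. If a differentiable function $\varphi$ satisfies $\varphi(u)\ge u$ and $\varphi(0)=0$, the argument of Choi and Lee's Theorem 1 gives
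$$I=\sup_T\ \mathbb E_PT-\varphi(\log\mathbb E_Qe^T).$$
We call $\varphi$ the penalty. The standard choices are as follows, with the NWJ critic shifted by 1.

| Loss | $\varphi(u)$ |
|---|---|
| MINE (Belghazi et al., 2018) | $u$ |
| NWJ | $e^u-1$ |
| ReMINE (Choi and Lee, 2022) | $u+\lambda u^2$ |

**Training.** Step $t\ge0$ draws $m$ positives $x_i\sim P$ and $n$ negatives $z_i\sim Q$, all independently. For the current critic $T_t$, put
$$Z_t=\frac1n\sum_{i}e^{T_t(z_i)},\qquad u_t=\log Z_t,\qquad \hat I_t=\frac1m\sum_iT_t(x_i)-\varphi(u_t).$$
The macro-averaged estimate is $\bar I_t=\frac1t\sum_{j<t}\hat I_j$.

Except in Theorems 3 and 4, the critic is $T_\theta=\langle\theta,h\rangle$, where $h$ maps into a separable Hilbert space and $\|h\|\le1$. This covers tabular critics, kernel critics and the training of a last layer. SGD reads
$$\theta_{t+1}=\theta_t+\eta\big(h_t^+-\varphi'(u_t)h_t^-\big).\tag{1}$$
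Here $h_t^+$ is the mean feature of the positives, and $h_t^-=\sum_i\pi_ih(z_i)$ with softmax weights $\pi_i=e^{T_t(z_i)}/(nZ_t)$. Since $\langle\theta_t,h_t^-\rangle=u_t+\sum_i\pi_i\log(n\pi_i)$,
$$u_t\le\langle\theta_t,h_t^-\rangle\le u_t+\log n.\tag{2}$$

**Limits of MI estimators.** McAllester and Stratos (2020) bound what a sample can certify. Song and Ermon (2020) show that the NWJ estimate has variance of order at least $e^I/n$ at the optimal critic. Neither result describes training. Kato and Teshima (2021) discuss the divergence of empirical density-ratio losses, Bach (2026) analyzes the empirical optimum in a Gaussian model, and Ryu et al. (2025) construct consistent classification-based alternatives.

Existing error bounds for NWJ- and MINE-type estimators restrict the critic to a bounded class (Belghazi et al., 2018; Sreekumar and Goldfeld, 2022; Foss and Lamperski, 2025). Their valid constants grow exponentially with that bound. Theorem 5 uses no projection and is exponential only in a quantile of $\log r$. It is an analogue for training of the importance sampling threshold of Chatterjee and Diaconis (2018), whose truncation idea we use.

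**Stability of SGD.** Constant-step SGD has a stationary law under strong convexity and global smoothness (Dieuleveut et al., 2020). Rapidly growing gradients can cause divergence through overshoots of alternating sign, started by a bad initialization or by unbounded noise (Roberts and Tweedie, 1996; Asi and Duchi, 2019). Implicit updates (Toulis and Airoldi, 2017) and smoothed exponentials (Gladin et al., 2025) are known remedies. Heavy tails, spikes and sparse gradients are studied in other models by Gürbüzbalaban et al. (2021), Gess and Heydecker (2026) and Vastola (2026). The mechanism of Theorem 2 is different, since there no output can rise by more than $\eta$ in one step.

Our proofs also borrow the norm balance behind fluctuation–dissipation relations (Yaida, 2019), the perceptron argument (Novikoff, 1962), and regret analysis for smooth losses (Srebro et al., 2010).

## 3 Explosion of MI Bounds

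Throughout this section the loss is NWJ. All proofs are in the Appendix.

**Finite alphabets.** Let $\Omega$ be finite, with one parameter for each point. Fix a point $z$ with $p=P(z)>0$ and $q=Q(z)<1$. Its score $T_t(z)$ is a Markov chain. Define $\alpha=\alpha(z)>0$ by
$$(1-q)^n\big(1-p+pe^{\alpha\eta/m}\big)^m=1.\tag{3}$$

**Theorem 1** (Exact threshold).

(a) *The score has an invariant probability law if and only if $\alpha>1$. If $\alpha\le1$, then almost surely, for every $H$, the fraction of steps with $T_t(z)\ge-H$ tends to zero.*

(b) *Under any invariant law and for $s>0$, $\mathbb E|T(z)|^s<\infty$ if and only if $s<\alpha-1$.*

(c) *If $\min_z\alpha(z)\le2$, then $\bar I_t\to-\infty$ almost surely. Otherwise $\sup_t\mathbb E|\bar I_t|<\infty$.*

A score climbs steadily for as long as its point is missing from the negatives. When the point reappears, the score falls by an amount exponential in the height reached. Geometric waiting times therefore produce power-law crashes, and (3) gives their exponent.

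**Continuous data.** Theorem 1 suggests that a small step or a large batch always restores stability. For continuous data this is false.

**Theorem 2** (Certain explosion). *Let $h$ take values in $\mathbb R^d$ with $d\ge2$. Assume that, for some $k>0$, $\kappa\in(0,1]$ and $C_0$,*

(H1) *$\langle h(z),h(z')\rangle\ge k$ for all $z,z'$;*

(H2) *$Q(|\langle v,h\rangle|\le\epsilon)\le C_0\epsilon^\kappa$ for all unit vectors $v$ and all $\epsilon>0$.*

*Then for every $P\ll Q$, $\eta>0$, $m,n\ge1$ and $\theta_0$, almost surely there is $c>0$ such that*
$$\mathbb E_PT_t\le-ct\ \text{ for all large }t,\qquad \hat I_t\le-\exp(ct^{\kappa/4})\ \text{ for infinitely many }t.$$

Under these hypotheses the population objective is smooth and strictly concave, and it has a maximizer. Its value along SGD nevertheless tends to $-\infty$, even when $P=Q$ and training starts at the optimum.

Condition (H1) holds for nonnegative features together with a bias. If $Q$ has a bounded density on a compact set, (H2) holds for linearly independent polynomial features (Carbery and Wright, 2001). Thus $h(x,y)=(1,x,y,xy)/2$ on $[0,1]^2$ is already an example.

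The explosion is a cascade. A crash of size $\rho$ leaves the critic negative everywhere but very steep. The positives then lift it slowly. The part that first rises above zero has so little mass that the negatives miss it until its height is a power of $\rho$. The next crash is exponential in that height.

**Arbitrary networks.** The next bound is deterministic and makes no assumption on the data or the hidden layers.

**Theorem 3** (Ceiling). *Let $T_t=\langle w_t,f_t\rangle+b_t$, where the feature maps $f_t$ are arbitrary. Let $(w_t,b_t)$ follow SGD on NWJ with $\eta\le0.3$. For every sequence of batches,*
$$\bar I_t\le\log\frac n\eta+\frac{\|w_t\|^2+\big(b_t+1-\log(n/\eta)\big)^2}{2\eta t}.$$

So whenever the last layer has norm $o(\sqrt t)$, the long-run estimate is at most $\log(n/\eta)$. The NWJ objective has no cap, but training imposes one.

## 4 Regularizing the MI Bounds

**The squared regularizer.** We first show that the remedy of Choi and Lee works, under a step size condition that involves neither the MI nor the batch size.

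**Theorem 4.** *Let $T_t=\langle w_t,f_t\rangle$, where $\|f_t\|\le1$ and $f_t$ may depend arbitrarily on earlier batches. Let $w_t$ follow SGD on ReMINE with $0<\eta\lambda\le1/4$. If $\mathbb E_Qr^2<\infty$, then*
$$\sup_t\ \frac1t\sum_{j<t}\mathbb E\big(u_j^2+|\hat I_j|\big)<\infty.$$

**A regularizer matched to the step size.** A bounded estimate need not be accurate. For accuracy we keep the exponential for as long as SGD can follow it, and continue it quadratically from there. For $\eta\le1/2$, define
$$\varphi_\eta(0)=0,\qquad\varphi_\eta'(0)=1,\qquad\varphi_\eta''(u)=\min\Big\{e^u,\frac1{2\eta}\Big\}.$$
This penalty is convex and increasing, and $\varphi_\eta(u)\ge u$, so it gives a dual representation. It coincides with NWJ on every batch with $Z_t\le1/(2\eta)$.

For the rest of this section let $\theta_0=0$. Let $\theta^*$ maximize the population NWJ objective, with value $J$ and critic $T^*$. Assume $\mathbb E_Qe^{T^*}=1$, which is automatic if the class contains the constants or $\log r$. In the latter case $T^*=\log r$ and $J=I$. Let $A\ge\max\{1,\|\theta^*\|\}$ and
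$$\nu=\eta+\mathbb E_Q\Big[e^{T^*}\min\Big\{1,\frac{\eta e^{T^*}}n\Big\}\Big].$$
When $T^*=\log r$, the second term is a smoothed version of $P(\log r>\log(n/\eta))$.

**Theorem 5** (Below the ceiling). *Train with $\varphi_\eta$, and put $\tau=\eta t$.*

(a) *For every $t$, $\ \mathbb E\bar I_t\ge J-\dfrac{A^2}{2\tau}-\eta\Big(4+\dfrac{\mathbb E_Qe^{2T^*}}n\Big)$.*

(b) *With probability at least $1-110\,\tau\nu$,*
$$|\bar I_t-J|\le\frac{2A^2}\tau\qquad\text{and}\qquad\max_{j\le t}\|\theta_j\|\le3A.$$

Suppose that $T^*=\log r$ and that we want accuracy $\epsilon$ with confidence $1-\delta$. Let $\zeta$ be a small constant multiple of $\delta\epsilon/A^2$, and choose $L$ with $P(\log r>L)\le\zeta$. Taking $\eta=\zeta\min\{1,ne^{-L}\}$ in (b) shows that
$$O\big(A^4\max\{n,e^L\}/(\delta\epsilon^2)\big)\tag{4}$$
negatives suffice in total. This includes batch size one.

**The limit of pooling.** Write $\|T\|_\infty$ for the $Q$-essential supremum of $|T|$.

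**Theorem 6** (Above the ceiling).

(a) *Suppose $\langle v_1,h\rangle\equiv1$ for some $v_1$ with $\|v_1\|\le A$. For every nondecreasing penalty, with probability at least $1-nte^{1-J}-16A^4/t$,*
$$\|T_t\|_\infty\ge\frac{\eta t}{16A^5}.$$

(b) *Suppose $P=Q(\cdot\mid S)$ and $\langle v,h\rangle=\mathbf 1_S$ for some $v$. For every penalty, $\|\theta_t\|\ge\eta t/\|v\|$ with probability at least $1-nte^{-I}$.*

The one-hot, supervised and contrastive benchmarks of Choi and Lee all have the form $P=Q(\cdot\mid S)$. Theorems 3, 4 and 6 also hold for in-batch negatives, with $n$ the number of negative pairs, because their proofs do not use independence among the negatives.

**Corollary 7** (Sharp threshold). *Consider a sequence of problems whose critic classes contain $\log r$ and $1$ with norms at most $A$. Assume that $I\to\infty$, $\log A=o(I)$ and $\eta A^2\to0$. Assume also that $A^2P(\log r>(1+\epsilon)I)\to0$ for every $\epsilon>0$. Fix $\epsilon>0$.*

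(a) *If $\log(n/\eta)\ge(1+\epsilon)I$, training with $\varphi_\eta$ for a suitable $t=e^{o(I)}/\eta$ gives $\bar I_t-I\to0$ in probability, with outputs at most $3A$ in absolute value.*

(b) *If $\log(n/\eta)\le(1-\epsilon)I$, then for every nondecreasing penalty the outputs reach absolute value $e^{\epsilon I/2}$ with probability tending to one.*

## 5 Examples

### 5.1 The One-hot Dataset

Let $X=Y$ be uniform on $K\ge2$ symbols, so that $I=\log K$, and take $m=n$. Each diagonal pair has $p=1/K$ and $q=1/K^2$. Solving (3) gives
$$\alpha=\frac n\eta\log\Big(1+\frac1{2\sinh I}\Big).$$
The diagonal NWJ scores therefore have a stationary law exactly when
$$2\sinh I<\frac1{e^{\eta/n}-1}.$$
For large $n/\eta$ this boundary is $I=\log(n/\eta)+o(1)$. The macro-average already tends to $-\infty$ at $I=\log(n/(2\eta))+o(1)$.

### 5.2 High-dimensional Products

Let $(X,Y)$ consist of $d$ independent copies of a dependent pair with bounded pointwise MI. Use an additive critic with a bias. Then $I=\Theta(d)$ and $A=O(d)$, and Hoeffding's inequality verifies the tail condition of Corollary 7. At batch size one, $e^{I+o(I)}$ samples suffice. The second moment $\mathbb E_Qr^2$ is at least $e^{(1+c)I}$ for some $c>0$, so a variance calculation gives the wrong exponent for the critical step size.

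### 5.3 Comparison with the Unregularized Loss

Plain NWJ does not satisfy a bound like (4), whatever its step size.

**Theorem 8.** *There is $c>0$ with the following property. For all large $A$, all $m\le n$ and all $\eta\le1/2$, there are distributions $P,Q$ on three points and features $h$ such that $I\ge c$, $|\log r|\le1$, and $\log r=\langle\theta^*,h\rangle$ with $\|\theta^*\|\le2A$. On this problem, NWJ started at zero satisfies, with probability at least $c$,*
$$\bar I_t\le I/2\quad\text{for all }t\text{ with }nt\le e^{cA}.$$

On the same family, $\varphi_\eta$ reaches any fixed accuracy and confidence with $O(A^4)$ samples, by (4).

## 6 Conclusion

The explosion of NWJ occurs in exact arithmetic and for concave objectives. It sets in at an explicit threshold for tabular critics, and it is certain for positive continuous features. A penalty with quadratic growth prevents it. Matching that penalty to the step size lets small batches estimate MI up to $\log(n/\eta)$, and no monotone penalty does better to leading order.

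## Limitations and Future works

Only Theorems 3 and 4 allow the hidden layers to be trained. Theorem 2 does not bound the time at which the cascade starts, which may be very long for small steps. Its hypothesis (H2) excludes features that vanish on a set of positive mass, such as ReLU units. Theorem 6(a) requires a monotone penalty, so ReMINE is covered only by part (b). We do not treat Adam, decaying step sizes, or losses whose first term saturates, such as InfoNCE.

## A Proofs

We write $\mu=\mathbb E_Ph$. The martingale law of large numbers (LLN) is used for differences with uniformly bounded variance.

### A.1 Proof of the exact threshold (Theorem 1)

One step of the score is
$$T'=T+\eta M/m-\eta Ne^T/n,$$
where $M\sim\mathrm{Bin}(m,p)$ and $N\sim\mathrm{Bin}(n,q)$ are independent. This chain is Feller. Put $W=\max\{-T,0\}$ and $g(\beta)=(1-q)^n\,\mathbb Ee^{\beta\eta M/m}$. The function $g$ is strictly increasing, and $g(\alpha)=1$.

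We use a standard comparison fact. If $V,f\ge0$ and $\mathbb E[V(T')\mid T]\le V(T)-f(T)+C$, then $\frac1t\sum_{j<t}\mathbb Ef(T_j)\le C+V(T_0)/t$. Moreover $\mathbb E_\pi f\le C$ under any invariant law $\pi$. The second claim follows from the first by truncating $f$ and using dominated convergence.

**Step 1: the upper tail.** Separating $N=0$ from $N\ge1$ gives
$$\mathbb E[e^{\beta T'}\mid T]\le g(\beta)e^{\beta T}+e^{\beta(T+\eta-\eta e^T/n)}\le g(\beta)e^{\beta T}+C.\tag{5}$$
For $0<\beta<\alpha$, it follows that $\mathbb Ee^{\beta T_t}$ is bounded in $t$ and that $\mathbb E_\pi e^{\beta T}<\infty$.

Conversely, suppose $\mathbb E_\pi e^{\beta T}<\infty$. The event $N\ge1$ makes a strictly positive contribution to $\mathbb E_\pi e^{\beta T'}$, so invariance gives $\mathbb E_\pi e^{\beta T}>g(\beta)\mathbb E_\pi e^{\beta T}$. Hence $\beta<\alpha$.

**Step 2: necessity.** Consider a two-sided stationary chain with $\mathbb EW^s<\infty$, where $s\ge0$ and $W^0=1$. Call $t$ a crash if $T_{t-1}\ge0>T_t$. The score rises by at most $\eta$ per step. A crash therefore starts a stretch of at least $W_t/(2\eta)$ steps on which $W\ge W_t/2$, and different crashes start disjoint stretches. By stationarity,
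$$\mathbb EW^s\ge\eta^{-1}\,\mathbb E\big[(W_1/2)^{s+1};\,T_0\ge0\big].$$
If $T_0$ is large and $N\ge1$, then $W_1\ge\eta e^{T_0}/(2n)$. Thus $\mathbb Ee^{(s+1)T}<\infty$, and Step 1 gives $s+1<\alpha$. The case $s=0$ shows that an invariant law requires $\alpha>1$.

**Step 3: sufficiency.** Let $1<\beta<\alpha$. As $T\to-\infty$, the increments are bounded and their mean tends to $\eta p$. Hence
$$\mathbb E[W'^\beta\mid T]-W^\beta=-(\beta\eta p+o(1))W^{\beta-1}.$$
On any set $\{T\ge-H\}$ with $H\ge0$, we have $W'\le H+\eta e^T$. Together with (5), this shows that $V=W^\beta+C'e^{\beta T}$ satisfies, for large $C'$,
$$\mathbb E[V(T')\mid T]\le V(T)-cW^{\beta-1}+C.\tag{6}$$
The time-averaged laws are therefore tight, and the Krylov–Bogolyubov theorem gives an invariant law. Every invariant law has $\mathbb EW^{\beta-1}<\infty$. This proves (b) and the first sentence of (a).

**Step 4: time averages.** Let $L_t$ be the empirical measure of $T_0,\dots,T_{t-1}$, and let $\mathsf K$ be the transition kernel. Take $\beta<\alpha/2$ in (5). The martingale LLN gives $\limsup_t L_t(e^{\beta T})<\infty$ almost surely, so no mass escapes to $+\infty$.

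Almost surely we also have $L_t(\mathsf Kf)-L_t(f)\to0$ for all continuous, compactly supported $f$. Every vague limit $L$ therefore satisfies $L\mathsf K\le L$. These two measures have the same finite mass, so $L$ is invariant. If $\alpha\le1$, then $L=0$, which completes (a).

Now suppose $\alpha\le2$. Along a vaguely convergent subsequence, either positive mass escapes to $-\infty$, or $L$ is an invariant law and $L(W)=\infty$. In both cases $\lim_{H\to\infty}\liminf L_t(W\wedge H)=\infty$ along that subsequence. Applying the martingale LLN to $(M_j/m-p)(W_j\wedge H)$ for each integer $H$ gives
$$\frac1t\sum_{j<t}\frac{M_j}mW_j\to\infty.$$
We also have $\hat I_j\le1+\sum_{z'}T_j(z')_+-M_jW_j/m$. Each positive part has a bounded time average; for points with $P(z')=0$ this holds because their scores never rise. Hence $\bar I_t\to-\infty$.

If every $\alpha(z)>2$, then (5) and (6) with $\beta=2$ bound $\frac1t\sum_{j<t}\mathbb E|\hat I_j|$. ∎

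### A.2 Proof of certain explosion (Theorem 2)

Constants may depend on all the data of the theorem except $\theta_0$. Let $\mathcal C$ be the convex hull of $h(\Omega)$, and let $D(\theta)$ be the distance from $\theta$ to the line $\mathbb R\mu$. By (H1), any two elements of $\mathcal C\cup\{\mu\}$ have inner product at least $k$. One step is
$$\theta'=\theta+\eta h^+-\eta Zh^-,\qquad h^\pm\in\mathcal C.$$
If $Z\le k/2$, this step raises every score by an amount in $[\eta k/2,\eta]$.

**Lemma 9.** *There are $\delta,\gamma>0$ such that every $\theta\ne0$ with $Q(T_\theta>0)\le3\delta$ has the following properties.*

(i) *$\langle\theta,\mu\rangle\le-\gamma\|\theta\|$.*

(ii) *If $y\in\mathcal C$ and $\langle\theta,y\rangle\ge-\gamma k\|\theta\|/2$, then $D(y)\ge\gamma k/2$ and $D(\theta)\ge\gamma k\|\theta\|/2$.*

*Proof.* We may take $\|\theta\|=1$. By (H2) and $P\ll Q$, choose $\gamma\le1/4$ so that $P(|T_\theta|\le4\gamma)\le1/4$ for all unit $\theta$. Then choose $\delta$ so that $Q(E)\le3\delta$ implies $P(E)\le\gamma$. It follows that $P(T_\theta<-4\gamma)\ge1/2$. Hence $\mathbb E_PT_\theta\le\gamma-2\gamma$, which is (i).

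For (ii), write $y=s\mu+y^\perp$ with $y^\perp\perp\mu$. Then $s\ge k$, and
$$D(\theta)D(y)\ge\langle\theta,y^\perp\rangle=\langle\theta,y\rangle-s\langle\theta,\mu\rangle\ge\gamma k/2.$$
Both factors on the left are at most 1. ∎

Part (i) and (H2) also show that the population objective tends to $-\infty$ as $\|\theta\|\to\infty$, so it has a maximizer.

Fix a unit vector $v\perp\mu$. Under $P$, the variable $\langle v,h\rangle$ has mean zero and is almost surely nonzero. We can therefore choose $\epsilon\in(0,\gamma k/2]$ with
$$P(\langle v,h\rangle\ge\epsilon)>0,\qquad Q(\langle v,h\rangle\le-\epsilon)>0,\qquad C_0\epsilon^\kappa\le\delta/4.$$
Call $\theta$ *primed* if $D(\theta)\ge\epsilon\|\theta\|/2$ and $Q(T_\theta>0)\le\delta$.

**Lemma 10.** *If $D(h^-)\ge\epsilon$ and $\eta Z\ge4(\|\theta\|+\eta)/\epsilon$, then $\theta'$ is primed and $\|\theta'\|\ge k\eta Z/2$.*

*Proof.* We have $\theta'=-\eta Z(h^-+y)$ with $\|y\|\le\epsilon/4$. The vector $h^-+y$ has norm at most $5/4$ and distance at least $3\epsilon/4$ from $\mathbb R\mu$. Its inner product with every $h(z)$ is at least $k/2$. ∎

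**Lemma 11** (One round). *Start from a primed $\theta_0$ of large norm $\rho$, and put $w=\rho^{\kappa/4}$. There is a stopping time $\sigma\le C\rho$ such that, with probability $1-O(\rho^{-\kappa/8})$,*

- *$\mathbb E_PT_t\le-\gamma\epsilon\rho/4$ for all $t\le\sigma$;*
- *$\hat I_\sigma\le-e^w/(2n)$;*
- *$\theta_{\sigma+1}$ is primed and has norm at least $2\rho$.*

*Proof.* Let $\sigma$ be the first step at which some negative has score greater than $-w$. Before $\sigma$ we have $Z_t\le e^{-w}$, so every score rises by between $\eta k/2$ and $\eta$ per step. Since $T_0\ge-\rho$, this gives $\sigma\le\lceil2\rho/(\eta k)\rceil$.

*The critic stays steep.* For $t\le\sigma$,
$$\theta_t=\theta_0+\eta t\mu+\eta\sum_{j<t}(h_j^+-\mu)+O(\rho e^{-w}).$$
In particular $\|\theta_t\|=O(\rho)$. Let $\sigma'$ be the first time at which $\|\theta_t\|<\epsilon\rho/4$. The term $\eta t\mu$ does not change $D$, and the martingale has second moment $O(\rho)$. Kolmogorov's inequality gives $\Pr(\sigma'\le\sigma)=O(1/\rho)$. For $t<\sigma'$, (H2) gives
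$$Q(|T_t|\le2w)\le\xi:=C_0\Big(\frac{8w}{\epsilon\rho}\Big)^\kappa=O(\rho^{-3\kappa/4}).\tag{7}$$

*Little mass surfaces before $\sigma$.* Call $t$ *live* if $t\le\sigma$ and $t<\sigma'$. This is decided before batch $t$ is drawn. Put $q_t=Q(T_t>-w)$. We have $q_0\le\delta+\xi$. By (7), $q_t$ increases by between $0$ and $\xi$ from one live time to the next.

Call a live time *late* if $q_t\ge\sqrt\xi$, and *early* otherwise. Each late time equals $\sigma$ with conditional probability at least $\sqrt\xi$. The number $\ell$ of late times therefore satisfies $\mathbb E\ell\le\xi^{-1/2}$. On $\{\sigma<\sigma'\}$ and for large $\rho$, we have $q_\sigma\le2\delta+\ell\xi$. By Markov's inequality, the event $\{\sigma<\sigma',\ q_\sigma>3\delta\}$ has probability $O(\sqrt\xi)$.

*No moderate score is sampled.* We bound the expected number of negatives with $|T_t|<w$ drawn at live times. By (7), late times contribute at most $n\xi\,\mathbb E\ell\le n\sqrt\xi$.

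For early times, each point $z$ satisfies $|T_t(z)|<w$ at no more than $1+4w/(\eta k)$ live times. If this happens at an early time, then $z\in\{T_{t_1}>-w\}$, where $t_1$ is the last early time. That set has mass less than $\sqrt\xi$. So along every trajectory,
$$\sum_{t\text{ early}}Q(|T_t|<w)\le\Big(1+\frac{4w}{\eta k}\Big)\sqrt\xi.$$
The expected number in total is $O(w\sqrt\xi)=O(\rho^{-\kappa/8})$.

*The crash.* Outside these exceptional events, $\sigma<\sigma'$, $q_\sigma\le3\delta$, and batch $\sigma$ contains a negative of score at least $w$. Lemma 9(i) gives the first claim. We have $Z_\sigma\ge e^w/n$ and $\|\theta_\sigma\|=O(\rho)$, which gives the second. By (2), $\langle\theta_\sigma,h^-_\sigma\rangle\ge0$, so Lemma 9(ii) gives $D(h^-_\sigma)\ge\epsilon$. Lemma 10 then gives the third claim. ∎

**The cascade.** Let $\mathcal E$ be the event in the theorem, and fix a large $\rho_0$. Starting from a primed state of norm at least $\rho_0$, apply Lemma 11 repeatedly. The norms $\rho_1,\rho_2,\dots$ at the starts of the rounds at least double. The failure probabilities therefore sum to at most $1/2$. If no round fails, round $i$ ends within $O(\rho_i)$ steps of the start, and the first two claims of Lemma 11 imply $\mathcal E$.

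**Starting the cascade.** It remains to show that from every $\theta$, a primed state of norm at least $\rho_0$ is reached with probability bounded below uniformly in $\theta$. There are four cases.

1. *$\|\theta\|\ge\rho_0$ and $Q(T_\theta>0)>\delta$.* By the choice of $\epsilon$, the set $\{T_\theta>\epsilon\|\theta\|,\ |\langle v,h\rangle|>\epsilon\}$ has mass at least $\delta/2$. On a part of mass at least $\delta/4$, the sign of $\langle v,h\rangle$ is constant. All negatives fall in that part with probability at least $(\delta/4)^n$. Then $Z\ge e^{\epsilon\|\theta\|}$ and $D(h^-)\ge\epsilon$, so Lemma 10 applies.

2. *$\|\theta\|<\rho_0$.* Let $t_0=\lceil3\rho_0/(\epsilon\eta)\rceil$. With a fixed positive probability, during $t_0$ steps all positives have $\langle v,h\rangle\ge\epsilon$ and all negatives have $\langle v,h\rangle\le-\epsilon$. Put $R=\eta\sum_{j<t_0}(1+Z_j)\ge3\rho_0/\epsilon$. Then $D(\theta_{t_0})\ge\epsilon R-\rho_0$ and $\|\theta_{t_0}\|\le R+\rho_0$. So $\theta_{t_0}$ has norm at least $\rho_0$, and it is either primed or in case 1.

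3. *$\|\theta\|\ge\rho_0$, $Q(T_\theta>0)\le\delta$, and $T_\theta(z)>\log(k/2)$ for some $z$.* Lemma 9(ii) with $y=h(z)$ shows that $\theta$ is primed.

4. *$T_\theta\le\log(k/2)$ everywhere.* All scores rise by at least $\eta k/2$ per step while this lasts. One of the other cases is therefore reached in finite time.

Thus $\inf_\theta\Pr_\theta(\mathcal E)>0$. The event $\mathcal E$ is invariant under time shifts, so Lévy's zero–one law gives $\Pr_{\theta_t}(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. Hence $\mathcal E$ has probability one. ∎

### A.3 Proof of the ceiling (Theorem 3)

Put $b_*=\log(n/\eta)-1$ and $V_t=\|w_t\|^2+(b_t-b_*)^2$. The mean positive score is $\hat I_t+Z_t-1$, and the gradient in $b$ is $1-Z_t$. Expand $V_{t+1}$, discard the squared gradient in $w$, and use (2):
$$\begin{aligned}\frac{V_{t+1}-V_t}{2\eta}&\ge\hat I_t+Z_t-1-Z_t\log(nZ_t)-b_*(1-Z_t)+\frac\eta2(1-Z_t)^2\\&\ge\hat I_t-\log\frac n\eta+Z_t\Big(\frac{\eta Z_t}2-\log(\eta Z_t)-\eta\Big).\end{aligned}$$
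For all $x>0$ we have $x/2-\log x\ge1-\log2>0.3$, so the last term is nonnegative. Summing over the steps proves the theorem. ∎

### A.4 Proof of stability for ReMINE (Theorem 4)

Let $S_j$ be the mean positive score, and put $C_1=1+2\lambda\log n$. Define $h_j^\pm$ using the features $f_j$. By (2),
$$(1+2\lambda u_j)\langle w_j,h_j^-\rangle\ge2\lambda u_j^2-C_1|u_j|.$$
The squared step is at most $\eta^2(2+2\lambda|u_j|)^2\le2\eta(4\eta+\lambda u_j^2)$. Hence
$$\|w_{j+1}\|^2-\|w_j\|^2\le2\eta\big(S_j-\lambda u_j^2+C_1|u_j|+4\eta\big).$$

Each iterate is bounded, so all expectations below are finite. Let $U^2$, $S^+$ and $S^-$ be the averages over $j<t$ of $\mathbb Eu_j^2$, $\mathbb E(S_j)_+$ and $\mathbb E(-S_j)_+$. Summing gives
$$\lambda U^2+S^-\le S^++C_1U+4\eta+\|w_0\|^2/(2\eta).$$
By Cauchy–Schwarz, $\mathbb E_P(T_j)_+\le\|r\|_{L^2(Q)}\|(T_j)_+\|_{L^2(Q)}$. The first negative satisfies $T_j(z_1)\le u_j+\log n$. Therefore $S^+\le\|r\|_{L^2(Q)}(U+\log n)$. Substituting this bounds $U$ uniformly in $t$, and then $S^+$ and $S^-$. Finally, $|\hat I_j|\le|S_j|+|u_j|+\lambda u_j^2$. ∎

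### A.5 Proof of accuracy below the ceiling (Theorem 5)

Write $\varphi=\varphi_\eta$ and $B=1/(2\eta)\ge1$. A star marks a quantity evaluated at $\theta^*$ on the current batch. Note that $J=\langle\theta^*,\mu\rangle$, $0<\varphi'(u)\le e^u$ and $\varphi(u)\le e^u-1$.

**A one-step inequality.** Put $\Delta=\varphi'(u_j)-\varphi'(u_j^*)$. Convexity of the log-sum-exp gives $\langle h_j^-,\theta_j-\theta^*\rangle\ge u_j-u_j^*$. Since $0\le\varphi''\le B$, co-coercivity gives
$$\varphi'(u_j)(u_j-u_j^*)\ge\varphi(u_j)-\varphi(u_j^*)+\eta\Delta^2.$$
The squared gradient is at most $(1+\varphi'(u_j))^2\le2(1+Z_j^*)^2+2\Delta^2$. When we expand (1), the $\Delta^2$ terms cancel:
$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2+2\eta(\hat I_j-\hat I_j^*)+2\eta^2(1+Z_j^*)^2.\tag{8}$$
We have $\mathbb E\hat I_j^*\ge J$ and $\mathbb E(1+Z^*)^2\le4+\mathbb E_Qe^{2T^*}/n$. Summing (8) and taking expectations proves (a).

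**Truncation.** By symmetry and independence of the negatives,
$$\mathbb E\big[Z^*\min\{1,\eta Z^*\}\big]=\mathbb E\big[e^{T^*(z_1)}\min\{1,\eta Z^*\}\big]\le\nu.$$
The inequality separates the first summand of $Z^*$ from the others. Using $\mathbb EZ^*=1$ and $\nu\ge\eta$, we obtain
$$\mathbb E[Z^*;Z^*>B]\le2\nu,\qquad\Pr(Z^*>B)\le4\eta\nu,\qquad\mathbb E[(1+Z^*)^2;Z^*\le B]\le4\nu/\eta.$$

Let $\chi_j=\mathbf 1\{Z_j^*\le B\}$, and let $g_j$ be $\chi_j$ times the minibatch NWJ gradient at $\theta^*$. The untruncated gradient has mean zero and norm at most $1+Z_j^*$. Thus $\|\mathbb Eg_j\|\le4\nu$ and $\mathbb E\|g_j\|^2\le4\nu/\eta$. Put
$$d_j=(\theta_j-\theta^*)\,\mathbf 1\{\|\theta_j-\theta^*\|\le2A\}.$$

**The good event.** We may assume $\tau\nu\le1/110$. The following events fail with at most the stated probabilities.

1. $\chi_j=1$ for all $j<t$. The union bound gives $4\tau\nu$.
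2. $\eta^2\sum_{j<t}\chi_j(1+Z_j^*)^2\le1/2$. Markov's inequality gives $8\tau\nu$.
3. $\max_{i\le t}\eta\sum_{j<i}\langle g_j,d_j\rangle\le A^2$. The predictable part is at most $8A\tau\nu\le A^2/2$, and the martingale has variance at most $16A^2\tau\nu$. Kolmogorov's inequality gives $64\tau\nu$.
4. $\eta\,|\sum_{j<t}(\langle\theta^*,h_j^+\rangle-J)|\le A^2/2$. The variance is at most $A^2\tau\eta$, so Chebyshev's inequality gives $4\tau\nu$.
5. $\eta\,|\sum_{j<t}\chi_j(1-Z_j^*)|\le1/2$. The mean lies in $[0,2\tau\nu]$ and the variance is at most $4\tau\nu$. Chebyshev's inequality gives $30\tau\nu$.

Suppose that all five hold. By concavity, $\hat I_j-\hat I_j^*\le\langle g_j,\theta_j-\theta^*\rangle$. Induction in (8) then gives
$$\|\theta_i-\theta^*\|^2\le A^2+2A^2+1\le4A^2\qquad(i\le t).$$
So $d_j=\theta_j-\theta^*$ throughout, and $\|\theta_j\|\le3A$.

Event 3 bounds $\eta\sum_{j<t}(\hat I_j-\hat I_j^*)$ above by $A^2$. Inequality (8) and event 2 bound it below by $-A^2$. Events 1, 4 and 5 give $\eta\,|\sum_{j<t}(\hat I_j^*-J)|\le A^2$. Dividing by $\tau$ proves (b). ∎

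### A.6 Proof of failure above the ceiling (Theorem 6 and Corollary 7)

**Theorem 6(a).** Discard a null set so that $h(\Omega)$ lies in the support of the law of $h$ under $Q$. Then $|T_\theta|\le\|T_\theta\|_\infty$ everywhere.

Let $G=\{T^*\le J-1\}$. Markov's inequality gives $Q(G^c)\le e^{1-J}$. Let $\mathcal K$ be the closed convex cone generated by $h(G)$, and let $y$ be the projection of $\mu$ onto $\mathcal K$. Put $v=\mu-y$ and $\gamma=\|v\|$. Projection onto a cone gives
$$\langle v,\cdot\rangle\le0\text{ on }\mathcal K,\qquad\langle v,\mu\rangle=\gamma^2,\qquad\|y\|\le1.$$

The vector $v_0=\theta^*-(J-1)v_1$ is nonpositive on $\mathcal K$ and satisfies $\langle v_0,\mu\rangle=1$. Since $0\le J\le A$, its norm is at most $2A^2$. Therefore $1\le\langle v_0,v\rangle\le2A^2\gamma$.

Except with probability $nte^{1-J}$, all negatives of the first $t$ batches lie in $G$. Except with probability $4/(\gamma^2t)\le16A^4/t$, Chebyshev's inequality gives $\sum_{j<t}\langle v,h_j^+\rangle\ge t\gamma^2/2$. On these two events, (1) and $\varphi'\ge0$ give
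$$\langle\theta_t,v\rangle\ge\eta t\gamma^2/2\ge\eta t/(8A^4).$$

For a nonnegative combination $y'$ of features, $|\langle\theta_t,y'\rangle|\le\|T_t\|_\infty\langle v_1,y'\rangle$. This extends to $y$ by continuity. Hence $\langle\theta_t,v\rangle\le(1+A)\|T_t\|_\infty\le2A\|T_t\|_\infty$, which proves (a).

**Theorem 6(b).** Here $Q(S)=e^{-I}$. Until a negative falls in $S$, we have $\langle v,h_j^+\rangle=1$ and $\langle v,h_j^-\rangle=0$. So $\langle v,\theta_t\rangle=\eta t$, except with probability $nte^{-I}$. ∎

**Corollary 7.** In case (a),
$$\nu\le\eta+e^{-\epsilon I/2}+P\big(\log r>(1+\epsilon/2)I\big)=o(A^{-2}).$$
Since $A\ge I\to\infty$, we can choose $\tau\le A^3$ with $\tau/A^2\to\infty$ and $\tau\nu\to0$. Theorem 5(b) then applies.

In case (b), apply Theorem 6(a) with $t=\lceil e^{2\epsilon I/3}/\eta\rceil$. Both $nte^{1-I}$ and $A^4/t$ tend to zero, and eventually $\eta t/(16A^5)\ge e^{\epsilon I/2}$. ∎

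### A.7 Proof of the separation (Theorem 8)

Let $\Omega=\{0,1,2\}$ and
$$h(0)=\big(\tfrac12,-\tfrac12\big),\qquad h(1)=\big(\tfrac1A,0\big),\qquad h(2)=\big(0,-\tfrac1{2A}\big),\qquad\theta^*=(A,A).$$
The scores of $\theta^*$ at the points $0,1,2$ are $0$, $1$ and $-1/2$.

Define $\bar q$ and $\beta>0$ by $\bar q(e-1)=(1-\bar q)(1-e^{-1/2})=\beta$. On $\{1,2\}$, let $\bar Q=(\bar q,1-\bar q)$ and $\bar P=(\bar qe,(1-\bar q)e^{-1/2})$. For a small absolute constant $\epsilon$, put $t_1=\lfloor\epsilon A^2/\eta\rfloor$ and $q_0=1/(nt_1)$. Set
$$P=(1-q_0)\bar P+q_0\delta_0,\qquad Q=(1-q_0)\bar Q+q_0\delta_0.$$
Then $T^*=\log r$, and for large $A$ the divergence $I$ is bounded below by an absolute constant.

**The rare score rises.** Condition on the point $0$ not appearing before step $s\le t_1$. The earlier batches are then independent samples from $\bar P$ and $\bar Q$. By induction, their steps have norm at most $4\eta/A$, and the scores at points 1 and 2 stay within $4\epsilon$ of zero. For small $\epsilon$, this gives $\hat I_j\le I/2$ for all $j<s$.

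At $\theta=0$ the mean step is $(\eta\beta/A)(1,1/2)$, which raises $T(0)$ by $\eta\beta/(4A)$. For small $\epsilon$, the conditional mean increment of $T(0)$ stays above $\eta\beta/(8A)$. Its martingale part has total variance at most $16\epsilon\eta$. So for $s\in[t_1/2,t_1]$ and large $A$, Chebyshev's inequality gives $T_s(0)\ge\epsilon\beta A/20$ with conditional probability at least $1/2$.

**The rare point is sampled.** For each such $s$, consider the event that $0$ first appears at step $s$ and is among the negatives of that step. Since $m\le n$, its probability is at least
$$(1-q_0)^{2nt_1}\big(1-(1-q_0)^n\big)\ge\frac1{32t_1}.$$
Summing over $s$ gives an event of probability bounded below on which, for some $s$, we have $\hat I_j\le I/2$ for $j<s$ and $Z_s\ge e^{\epsilon\beta A/20}/n$.

On this event, $\bar I_t\le I/2$ for $t\le s$. All inner products of features are nonnegative, so $T_j\le j$ and $\hat I_j\le j+1-Z_j$ for every $j$. For $t>s$ it follows that
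$$\bar I_t\le t-\frac{e^{\epsilon\beta A/20}}{nt},$$
which is nonpositive whenever $nt\le e^{\epsilon\beta A/40}$. ∎
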